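# Convexification of State Estimation on Arbitrary Power Networks with Complete Bus Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies convex relaxations of power system state estimation (PSSE) when the voltage magnitude and the active and reactive injections are measured at every bus. The network may have any size and topology, and its lines are arbitrary series resistive-inductive impedances. Let $\Theta$ be the spread of the voltage angles and $\Psi$ the spread of the impedance angles. We prove that if no voltage is zero and $2\Theta+\Psi<\pi$, then the standard semidefinite and second-order cone relaxations with noiseless data have the true state as their only feasible point. No objective, initial guess or line measurement is needed. The constant $\pi$ is sharp: beyond it, the data of a four-bus ring need not determine its state. If tie-lines are metered, the condition is needed only within each area. We then treat noise. Under the same angle condition, and for voltage magnitudes within a factor of two, noise of relative level $\sigma$ and arbitrary errors on a weighted fraction $\varepsilon$ of the data cause a weighted mean-square line-flow error of $O(\sigma+\varepsilon)$. The constant depends only on the margin in the angle condition, and the order is optimal for bounds that hold on all networks. Finally, if every PV bus has degree one, a single semidefinite program recovers almost every state that meets a sign condition on the generator lines, using only the classical power flow specifications and all voltage magnitudes.**

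## I. Introduction

The state of a power network is its vector $\mathbf v\in\mathbb C^n$ of bus voltages. Conventional meters report quadratic functions of this vector, so estimating it is a nonconvex problem. The usual convexification replaces $\mathbf v\mathbf v^*$ by a matrix variable and drops the rank constraint. The result is a semidefinite program (SDP), or a second-order cone program (SOCP) if positivity is imposed only line by line. The basic question is for which states these programs return the truth.

Madani, Lavaei and Baldick [1] showed that an SDP with a designed objective recovers every state in some neighborhood of the flat profile $\mathbf 1_n$. They asked whether the recoverable region can be made large enough to contain the states met in practice. They also noted that, under a restricted isometry property, enough measurements shrink the feasible set to a point and make the objective irrelevant. Their neighborhood depends on the network, and their error bound involves a dual certificate at the unknown state.

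This paper answers the question for networks with complete bus measurements, that is, $3n$ real numbers. The region obtained is explicit and is the same for every topology.

### A. Power Flow Problem

Suppose that the data are noiseless and no voltage is zero. Let the voltage angles lie in an interval of length $\Theta$ and the impedance angles in an interval of length $\Psi$. Theorem 1 and Corollary 1 show that the SDP and SOCP relaxations have a single feasible point whenever

$$2\Theta+\Psi<\pi. \tag{1}$$

This covers every angle spread below $45^\circ$ on every resistive-inductive network. With a common R/X ratio, it covers every spread below $90^\circ$. The SOCP has no cycle constraints and may have far more unknowns than equations, yet it is exact on meshed networks.

Theorem 2 shows that the constant in (1) is best possible. It also shows that, on generic networks with two edge-disjoint spanning trees, the underlying half-plane condition is necessary and sufficient for the SOCP. Proposition 1 shows that none of the three measurement types can be discarded.

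Theorem 3 concerns the "extra specifications" experiment of [1], in which generator reactive powers are unknown. If each PV bus has degree one, one objective recovers almost every state that meets a sign condition on the generator lines.

### B. Power System State Estimation

Theorem 4 is a stable version of Theorem 1, for voltage magnitudes within a factor of two. It bounds the weighted mean-square error of the line quantities by a truncated average of the measurement errors. It therefore covers noise, gross errors and missing readings together. No network size, condition number or observability margin appears in it.

Proposition 2 shows that no estimator achieves a better order on all networks. Corollary 3 reaches the same order in a number of neighbor-to-neighbor iterations that does not depend on the network.

### C. Related Work

SDP relaxations of PSSE were developed by Zhu and Giannakis [2], whose exactness result concerns trees, and by Weng et al. [3]. The SOCP relaxation of the power flow equations is due to Jabr [4]. Zhang, Madani and Lavaei [5] proved exactness of penalized SDP and SOCP relaxations on meshed networks when all magnitudes and the flows on a spanning tree are measured. Theorem 1 needs no line flows.

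The closest recent work is by Guzel, McRae and Zhang [6], following earlier work of Guzel and Zhang. They use the fact that known magnitudes turn complex power measurements into homogeneous linear equations. Assuming a positive observability margin, they prove that an eigenvector recovers the angles, with error proportional to the noise divided by that margin. Their result also allows partial measurement sets and controls absolute angles, and its linear rate is better than ours for very small noise. However, it requires noise below a multiple of the margin, which is of order $n^{-2}$ for bus measurements on a ring at the flat profile. Theorem 4 has no such requirement. The proof of Theorem 3 arrives at the linear equations of [6]; what it adds is a fixed objective that enforces them and an explicit criterion for their nondegeneracy.

Our main tool, Lemma 1, is a complex form of the classical Picone identity, or ground-state representation (see, e.g., [7]). It uses unconjugated products of voltages, as in Tellegen's theorem [8]. The half-plane property of the spanning-tree polynomial is classical [9]. The two-tree argument in Theorem 2 is borrowed from rigidity theory [10]. We know of no earlier exactness or stability guarantee for these relaxations from bus measurements that is uniform over meshed lossy networks.

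### D. Notations

The imaginary unit is $\mathrm i$. A bar denotes conjugation and $(\cdot)^*$ the conjugate transpose. The principal argument of $x$ is $\measuredangle x$, with $\measuredangle 0=0$. The relation $\mathbf W\succeq0$ means that $\mathbf W$ is Hermitian and positive semidefinite. We write $j\sim k$ if buses $j$ and $k$ are joined by a line. Voltage vectors that differ by a common phase represent the same state.

## II. Preliminaries

### A. Network and Measurements

The network is a connected simple graph $(\mathcal N,\mathcal L)$ with $n\ge2$ buses. Line $\{k,j\}$ has a nonzero admittance $y_{kj}=y_{jk}$, whose impedance angle $-\measuredangle y_{kj}$ lies in $[0,\pi/2]$. As in [1], shunts are omitted, so the admittance matrix $\mathbf Y$ is the Laplacian with weights $y_{kj}$. Put

$$d_k=\sum_{j\sim k}|y_{kj}|,\qquad d=\sum_{k\in\mathcal N}d_k .$$

A *partial matrix* is a Hermitian matrix of which only the diagonal entries and the line entries are specified. For such a matrix, define

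$$s_{kj}(\mathbf W)=\bar y_{kj}(W_{kk}-W_{kj}),\qquad s_k(\mathbf W)=\sum_{j\sim k}s_{kj}(\mathbf W).$$

At $\mathbf W=\mathbf v\mathbf v^*$, these are the complex line flows and bus injections.

Let $\mathcal F\subseteq\mathcal L$ be a set of metered lines. The main case is $\mathcal F=\varnothing$. The measurements $f_r$, $r\in\mathcal M$, and their weights $\pi_r$ are as follows.

| Measurement $f_r(\mathbf W)$ | Location | Weight $\pi_r$ |
|---|---|---|
| $W_{kk}$ | every bus | $d_k/d$ |
| $s_k(\mathbf W)/d_k$ | every bus | $d_k/d$ |
| $s_{kj}(\mathbf W)/\lvert y_{kj}\rvert$ | both ends of each line in $\mathcal F$ | $\lvert y_{kj}\rvert/d$ |

Each $f_r$ is real-linear, and $\sum_r\pi_r\le3$. The data are

$$x_r=f_r(\mathbf v\mathbf v^*)+\omega_r,\qquad r\in\mathcal M,$$

where $\omega_r$ is the measurement error. Errors in powers are thus measured relative to the local admittance.

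### B. Convex Relaxations

Let $\mathcal K$ be the cone of partial matrices with $W_{kk}\ge0$ at every bus and $|W_{kj}|^2\le W_{kk}W_{jj}$ on every line. The SOCP relaxation is

$$\text{find}\quad \mathbf W\in\mathcal K\quad\text{subject to}\quad f_r(\mathbf W)=x_r,\quad r\in\mathcal M. \tag{2}$$

The SDP relaxation replaces $\mathbf W\in\mathcal K$ by the constraint $\mathbf W\succeq0$ on a full matrix. A relaxation *recovers* $\mathbf v$ if $\mathbf v\mathbf v^*$ is its only solution for noiseless data. For the SOCP, this refers to partial matrices. Their entries determine the state when no voltage is zero, because the graph is connected.

### C. Sector Condition

Given a state $\mathbf v$, assign to each line the weight

$$w_{kj}=y_{kj}\,v_k\,v_j .$$

Neither voltage is conjugated. An *area* is a connected component of $(\mathcal N,\mathcal L\setminus\mathcal F)$. If $\mathcal F=\varnothing$, the whole network is one area.

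**Definition 1.** *A vector $\mathbf v$ without zero entries satisfies the sector condition with margin $\kappa\in(0,1]$ if, for each area, there is a complex number $c$ of modulus one such that*

$$\mathrm{Re}\{c\,w_{kj}\}\ge\kappa|w_{kj}|$$

*on all unmetered lines of that area.*

The condition holds with some margin exactly when the weights of each area lie in an open half-plane bounded by a line through the origin. It is unaffected by a common phase shift of $\mathbf v$.

To compare a partial matrix $\mathbf W$ with such a state, define

$$Z_{kj}=\frac{W_{kj}}{v_k\bar v_j},\qquad D_{kj}=Z_{kk}+Z_{jj}-2\,\mathrm{Re}\{Z_{kj}\},$$

$$e_{kj}=s_{kj}(\mathbf W)-Z_{kk}\,s_{kj}(\mathbf v\mathbf v^*),\qquad e_k=\sum_{j\sim k}e_{kj}.$$

**Lemma 1.** *For every $\mathbf v$ without zero entries and every partial matrix $\mathbf W$,*

$$\frac{\bar v_k}{v_k}\,e_{kj}=\bar w_{kj}\,(Z_{kk}-Z_{kj}). \tag{3}$$

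*If $\mathbf W\in\mathcal K$, then $D_{kj}\ge0$ on every line. If, in addition, $\mathbf v$ satisfies the sector condition with margin $\kappa$, then*

$$\kappa\sum_{\{k,j\}\in\mathcal L}|w_{kj}|D_{kj}\le\sum_{k\in\mathcal N}|e_k|+2\sum_{\{k,j\}\in\mathcal F}\big(|e_{kj}|+|e_{jk}|\big). \tag{4}$$

*Proof.* See Section V. □

The right side of (4) depends on $\mathbf W$ only through measured quantities, while the left side controls every line.

## III. Convexification of Power Flow Problem

All data in this section are noiseless.

**Theorem 1.** *If $\mathbf v$ satisfies the sector condition, then both the SOCP and the SDP relaxation recover $\mathbf v$. This remains true if the magnitude measurements are removed at buses that have zero injection and are not incident to $\mathcal F$, provided that at least one magnitude measurement is kept.*

*Proof.* See Section V. □

In the terminology of [1], the recoverable region of every objective therefore contains all states that satisfy the sector condition.

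**Corollary 1.** *Suppose that $\mathbf v$ has no zero entries. Suppose also that, within each area, the voltage angles lie in an interval of length $\Theta$ and the impedance angles in an interval of length $\Psi$, where $2\Theta+\Psi<\pi$. Then the sector condition holds with $\kappa=\cos(\Theta+\Psi/2)$, and both relaxations recover $\mathbf v$.*

*Proof.* In each area, the arguments of the weights lie in an interval of length $2\Theta+\Psi$. Choose $c$ to rotate its midpoint to zero. □

A large interconnection may have a wide total spread even though each line angle is small. On planar networks, metering a small fraction of the lines covers this case.

**Corollary 2.** *There is an absolute constant $c_0>0$ with the following property. For every planar network and every $\beta\in(0,1)$, there is a set $\mathcal F$ of at most $\beta|\mathcal L|$ lines such that the sector condition holds with margin $1/4$ for all $\mathbf v$ without zero entries that satisfy $|\measuredangle(v_k\bar v_j)|\le c_0\beta$ on every line.*

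*Proof.* By the theorem of Klein, Plotkin and Rao [11], there is an absolute constant $C$ such that one can delete at most $\beta|\mathcal L|$ edges and leave any two vertices of a component within distance $C/\beta$ in the original graph. Take $c_0=\pi/(12C)$. All phases in an area are then within $\pi/12$ of the phase at one of its buses. Apply Corollary 1 with $\Theta=\pi/6$ and $\Psi=\pi/2$, noting that $\cos(5\pi/12)>1/4$. □

### A. Region of Recoverable Voltages

The next theorem gives two senses in which the region in Theorem 1 is exact.

**Theorem 2.** *Let $\mathcal F=\varnothing$.*

i) *Let $\Psi\in[0,\pi/2]$ and $2\Theta+\Psi>\pi$. There is a four-bus ring with impedance-angle spread $\Psi$, and a state with unit magnitudes and angle spread at most $\Theta$, whose data coincide with those of a different state.*

ii) *Suppose that the graph contains two edge-disjoint spanning trees, and fix $\mathbf v$ without zero entries. For Lebesgue-almost every choice of admittances, the SOCP relaxation recovers $\mathbf v$ if and only if $\mathbf v$ satisfies the sector condition.*

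*Proof.* See Section V. □

The second state in part (i) is not required to have a small spread. Thus, in the worst case over networks, the relaxations remain exact up to the threshold at which the data stop determining the state among all voltage vectors.

All three types of bus measurement are needed for a guarantee that is uniform over networks.

**Proposition 1.** *Consider any one of the following measurement sets:*

a) *all complex injections and one voltage magnitude;*

b) *all voltage magnitudes and all reactive injections;*

c) *all voltage magnitudes and all active injections.*

*For every $\delta>0$, there is a network with two different states that give the same data and lie within $\delta$ of $\mathbf 1_n$ in every entry.*

*Proof.* See Section V. □

Set (a) contains the classical specifications for a network of PQ buses. Hence the neighborhood in [1, Theorem 1] cannot be made independent of the network for those specifications, whatever the objective.

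### B. Enlargement of Recoverable Region

An objective can remove the restriction on the total angle spread. Partition the buses into a reference bus $o$, a set $\mathcal G$ of PV buses, and a set $\mathcal Q$ of PQ buses. Let $p_k+\mathrm iq_k=s_k(\mathbf v\mathbf v^*)$, and consider

$$\begin{aligned}
\underset{\mathbf W\succeq0}{\text{minimize}}\quad&\sum_{k\in\mathcal Q}(\mathbf Y\mathbf W\mathbf Y^*)_{kk}+\sum_{k\in\mathcal G}\mathrm{Im}\{s_k(\mathbf W)\}\\
\text{subject to}\quad&W_{kk}=|v_k|^2,\qquad k\in\mathcal N,\\
&s_k(\mathbf W)=p_k+\mathrm iq_k,\qquad k\in\mathcal Q,\\
&\mathrm{Re}\{s_k(\mathbf W)\}=p_k,\qquad k\in\mathcal G.
\end{aligned}\tag{5}$$

These are the measurements of the "extra specifications" experiment in [1, Section VI-A]. The objective is linear in $\mathbf W$ and independent of the data. It combines the two physical objectives considered in [1], using squared currents at PQ buses and reactive power at PV buses. Define

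$$\tau(\mathbf v)=\sum_{\mathcal T}\ \prod_{\{k,j\}\in\mathcal T}y_{kj}v_kv_j ,$$

where $\mathcal T$ ranges over the spanning trees of the network.

**Theorem 3.** *Suppose that every PV bus has degree one. Let $\mathbf v$ satisfy $\tau(\mathbf v)\ne0$ and*

$$\mathrm{Im}\{\bar y_{kj}v_k\bar v_j\}\ge0\qquad\text{for all }k\in\mathcal G,\ j\sim k. \tag{6}$$

*Then $\mathbf v\mathbf v^*$ is the unique solution of* (5). *Moreover, $\tau(\mathbf v)\neq0$ for almost every $\mathbf v\in\mathbb C^n$, and for every $\mathbf v$ that satisfies the sector condition with $\mathcal F=\varnothing$.*

*Proof.* See Section V. □

The degree assumption describes generators connected through step-up transformers. On a lossless line, (6) says that the angle difference is at most $90^\circ$. If there are no PV buses, Theorem 3 recovers almost all of $\mathbb C^n$ on every network from $3n-2$ real measurements.

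## IV. Convexification of State Estimation Problem

We now allow arbitrary errors $\omega_r$. Choose the voltage base to be a known upper limit on the magnitudes, and put

$$\mathcal K_1=\{\mathbf W\in\mathcal K:\ W_{kk}\le1\text{ for all }k\}.$$

The weighted least absolute value (WLAV) estimator is

$$\underset{\mathbf W\in\mathcal K_1}{\text{minimize}}\quad\phi(\mathbf W)=\sum_{r\in\mathcal M}\pi_r\,|x_r-f_r(\mathbf W)|. \tag{7}$$

With $\boldsymbol\Delta=\mathbf W-\mathbf v\mathbf v^*$, define the estimation error and the noise level by

$$E(\mathbf W,\mathbf v)=\frac1d\sum_{k}\sum_{j\sim k}|y_{kj}|\big(\Delta_{kk}^2+|\Delta_{kj}|^2\big),\qquad \eta=\sum_{r\in\mathcal M}\pi_r\min\{|\omega_r|,4\}.$$

The quantity $E$ controls the flows on all lines, metered or not, since

$$\frac1d\sum_k\sum_{j\sim k}\frac{|s_{kj}(\mathbf W)-s_{kj}(\mathbf v\mathbf v^*)|^2}{|y_{kj}|}\le2E(\mathbf W,\mathbf v).$$

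**Theorem 4.** *Suppose that $1/2\le|v_k|\le1$ for all $k$, and that $\mathbf v$ satisfies the sector condition with margin $\kappa$. Then every $\mathbf W\in\mathcal K_1$ satisfies*

$$E(\mathbf W,\mathbf v)\le\frac{20}{\kappa}\sum_{r\in\mathcal M}\pi_r\,|f_r(\mathbf W)-f_r(\mathbf v\mathbf v^*)|. \tag{8}$$

*If, in addition, $\phi(\mathbf W)\le\phi(\mathbf v\mathbf v^*)+\gamma$, then*

$$E(\mathbf W,\mathbf v)\le\frac{20}{\kappa}(2\eta+\gamma). \tag{9}$$

*In particular, every minimizer of* (7), *with or without the additional constraint $\mathbf W\succeq0$, satisfies $E\le40\eta/\kappa$.*

*Proof.* See Section V. □

Suppose that $|\omega_r|\le\sigma$ outside a set of measurements of total weight $\varepsilon$, on which the errors are arbitrary. The minimizers then satisfy

$$E\le\frac{40}{\kappa}(3\sigma+4\varepsilon). \tag{10}$$

The estimator need not know $\sigma$, $\kappa$ or the locations of the bad data. A missing reading may be replaced by any value and counted in $\varepsilon$. The numerical constants have not been optimized, but the order of (10) cannot be improved.

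**Proposition 2.** *Let $\mathcal F=\varnothing$, and consider only states with unit magnitudes that satisfy the sector condition with margin $1/2$.*

i) *There are arbitrarily small $\sigma>0$ for which, on some network, every estimator has $E\ge\sigma/5$ for some such state and some errors with $\max_r|\omega_r|\le\sigma$.*

ii) *There are arbitrarily small $\varepsilon>0$ for which, on some network, every estimator has $E\ge\varepsilon/6$ for some such state and some errors supported on measurements of total weight at most $\varepsilon$.*

*Proof.* See Section V. □

The root-mean-square error in (10) is of order $\sqrt\sigma$, as in [1, Theorem 3]. Proposition 2 shows that this square root is unavoidable once the constant must be independent of the network.

Because (9) applies to approximate minimizers, problem (7) need not be solved accurately.

**Corollary 3.** *Under the assumptions of Theorem 4, for every integer $T\ge1$, a projected subgradient method computes in $T$ iterations a point $\mathbf W\in\mathcal K_1$ with*

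$$E(\mathbf W,\mathbf v)\le\frac{20}{\kappa}\Big(9\eta+\frac2{\sqrt T}\Big).$$

*Each iteration takes $O(|\mathcal L|)$ arithmetic operations and square roots, and exchanges information only between adjacent buses.*

*Proof.* See Section V. □

A voltage vector can also be extracted at the cost of a constant factor.

**Proposition 3.** *Suppose that $v_k=|v_k|e^{\mathrm i\theta_k}$, where $1/2\le|v_k|\le1$ and the real numbers $\theta_k$ satisfy $|\theta_k-\theta_j|\le\pi/2$ on every line. From any $\mathbf W\in\mathcal K_1$, one linear least-squares problem yields a vector $\hat{\mathbf v}$ with $E(\hat{\mathbf v}\hat{\mathbf v}^*,\mathbf v)\le C\,E(\mathbf W,\mathbf v)$, where $C$ is an absolute constant.*

*Proof.* See Section V. □

## V. Proofs

*Proof of Lemma 1:* Substituting $W_{kj}=v_k\bar v_jZ_{kj}$ gives

$$e_{kj}=\bar y_{kj}\big(|v_k|^2Z_{kk}-v_k\bar v_jZ_{kj}\big)-Z_{kk}\bar y_{kj}\big(|v_k|^2-v_k\bar v_j\big)=\bar y_{kj}v_k\bar v_j(Z_{kk}-Z_{kj}).$$

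This proves (3). Since $w_{kj}=w_{jk}$ and $Z_{jk}=\bar Z_{kj}$, adding (3) at the two ends of a line yields

$$\frac{\bar v_k}{v_k}e_{kj}+\frac{\bar v_j}{v_j}e_{jk}=\bar w_{kj}D_{kj}. \tag{11}$$

If $\mathbf W\in\mathcal K$, the $2\times2$ submatrix of $\mathbf Z$ on each line is positive semidefinite. The number $D_{kj}$ is its quadratic form at $(1,-1)$, so $D_{kj}\ge0$.

Consider an area with bus set $\mathcal A$, unmetered lines $\mathcal L_{\mathcal A}$, and the number $c$ of Definition 1. Sum (11) over $\mathcal L_{\mathcal A}$, multiply by $\bar c$, and take real parts:

$$\begin{aligned}
\kappa\sum_{\mathcal L_{\mathcal A}}|w_{kj}|D_{kj}
&\le\mathrm{Re}\Big\{\bar c\sum_{k\in\mathcal A}\frac{\bar v_k}{v_k}\Big(e_k-\sum_{j:\{k,j\}\in\mathcal F}e_{kj}\Big)\Big\}\\
&\le\sum_{k\in\mathcal A}\Big(|e_k|+\sum_{j:\{k,j\}\in\mathcal F}|e_{kj}|\Big).
\end{aligned}$$

For a line in $\mathcal F$, (11) gives $\kappa|w_{kj}|D_{kj}\le|e_{kj}|+|e_{jk}|$. Summing over all areas and all lines in $\mathcal F$ proves (4). □

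*Proof of Theorem 1:* Let $\mathbf W$ be feasible for (2). At every bus,

$$e_k=(1-Z_{kk})\,s_k(\mathbf v\mathbf v^*).$$

This vanishes, because either the magnitude is measured and $Z_{kk}=1$, or the injection is zero. Likewise, $e_{kj}=0$ at both ends of each line in $\mathcal F$. By (4), $D_{kj}=0$ on every line.

A positive semidefinite matrix annihilates any vector at which its quadratic form vanishes. Hence $Z_{kk}=Z_{kj}=Z_{jj}$ on every line. The graph is connected and at least one diagonal entry equals one, so all these entries equal one. This proves the claim for the SOCP.

If $\mathbf W\succeq0$ is a full feasible matrix, its partial matrix is feasible for (2). Thus $\mathbf Z$ is the Gram matrix of unit vectors, and adjacent vectors have inner product one. All the vectors coincide, which gives $\mathbf W=\mathbf v\mathbf v^*$. □

*Proof of Theorem 2:* For part (i), decrease $\Theta$ if necessary so that $\beta=\Theta+\Psi/2$ lies in $(\pi/2,\pi)$. Put $h=-\cos\beta>0$. On the ring with buses $1,2,3,4$, take

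$$\mathbf v=(e^{\mathrm i\Theta/2},\,e^{\mathrm i\Theta/2},\,e^{-\mathrm i\Theta/2},\,e^{-\mathrm i\Theta/2}),$$

$$(y_{12},y_{23},y_{34},y_{41})=e^{-\mathrm i\pi/4}\,(e^{\mathrm i\Psi/2},\,1/h,\,e^{-\mathrm i\Psi/2},\,1/h).$$

The impedance angles lie in $[0,\pi/2]$ and have spread $\Psi$. The line weights are $e^{-\mathrm i\pi/4}(e^{\mathrm i\beta},1/h,e^{-\mathrm i\beta},1/h)$. Let

$$\mathbf z=(-e^{-\mathrm i\beta},\,e^{-\mathrm i\beta},\,-e^{\mathrm i\beta},\,e^{\mathrm i\beta}).$$

Its successive differences around the ring are $2(e^{-\mathrm i\beta},h,e^{\mathrm i\beta},h)$. Therefore $w_{k,k+1}(z_{k+1}-z_k)$ is the same on all four lines, and $\sum_{j\sim k}w_{kj}(z_k-z_j)=0$ at every bus.

Set $u_k=v_kz_k$ and $\mathbf W=\mathbf u\mathbf u^*$. Then $Z_{kj}=z_k\bar z_j$ and $Z_{kk}=1$. By (3),

$$\frac{\bar v_k}{v_k}e_k=z_k\,\overline{\sum_{j\sim k}w_{kj}(z_k-z_j)}=0 .$$

So $\mathbf u$ and $\mathbf v$ have the same magnitudes and injections. They are different states because $z_1\ne z_2$.

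For part (ii), sufficiency is Theorem 1. For necessity, let $\mathbf b$ range over real antisymmetric functions on the lines, so that $b_{jk}=-b_{kj}$. Define

$$(\mathbf T\mathbf b)_k=\sum_{j\sim k}\bar w_{kj}b_{kj}.$$

This real-linear map takes values in the space $\mathcal S$ of complex vectors with zero sum, which has real dimension $2n-2$.

Restrict $\mathbf b$ to the $2n-2$ lines of the two trees. The determinant of the restricted map is a polynomial in the real and imaginary parts of the admittances. It is not the zero polynomial, because weights equal to $1$ on the first tree and $\mathrm i$ on the second make the map onto $\mathcal S$. Hence, for almost every choice of admittances, $\mathbf T$ is onto $\mathcal S$. For almost every choice, it is also true that no two weights are real multiples of each other. Fix admittances with both properties.

Suppose that the sector condition fails. Then no closed half-plane through the origin contains all the weights. Otherwise, at most one weight would lie on its boundary, and a small rotation would put all of them in an open half-plane. The origin is therefore interior to their convex hull, so there are numbers $a_{kj}=a_{jk}>0$ with $\sum_{\mathcal L}a_{kj}w_{kj}=0$.

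The vector with entries $\sum_{j\sim k}\bar w_{kj}a_{kj}$ belongs to $\mathcal S$, so it equals $\mathrm i\mathbf T\mathbf b$ for some $\mathbf b$. Define

$$Z_{kk}=1,\qquad Z_{kj}=1-ta_{kj}+\mathrm itb_{kj}.$$

For small $t>0$, we have $|Z_{kj}|<1$ on every line. By (3), $e_k=0$ at every bus. The corresponding $\mathbf W$ is a feasible point of (2) different from $\mathbf v\mathbf v^*$. □

*Proof of Proposition 1:* For (b), take a lossless line and $\mathbf v=(1,e^{\mathrm it})$ with small $t>0$. Then $\mathbf v$ and $\bar{\mathbf v}$ give the same data. For (c), use the same states on a purely resistive line.

For (a), let $0<t<\min\{1,\delta/2\}$ and $b=2t^2/(1-t^2)$. Let $\mathbf L$ be the Laplacian of a five-bus path with weights $(1,b,b,1)$, and take $\mathbf Y=-\mathrm i\mathbf L$. A real state $\mathbf u$ has injections $\mathrm iu_k(\mathbf L\mathbf u)_k$. Put

$$\mathbf m=(1,\,1+t,\,1+t,\,1+t,\,1),\qquad \mathbf h=(1,\,1-t,\,0,\,-(1-t),\,-1).$$

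Direct calculation gives

$$\mathbf L\mathbf m=t\,(-1,1,0,1,-1),\qquad \mathbf L\mathbf h=t\,\Big(1,\,-\tfrac{1-t}{1+t},\,0,\,\tfrac{1-t}{1+t},\,-1\Big).$$

Thus $m_k(\mathbf L\mathbf h)_k+h_k(\mathbf L\mathbf m)_k=0$ for all $k$. The states $\mathbf m\pm t\mathbf h$ therefore have the same injections. They have the same voltage at bus 3, differ at bus 1, and lie within $2t$ of $\mathbf 1_5$. □

*Proof of Theorem 3:* Every monomial of $\tau$ contains every $v_k$, so $\mathbf v$ has no zero entries. Write a feasible matrix as $\mathbf W=\mathbf U\mathbf U^*$. The $k$th row of $\mathbf U$ is $\mathbf U_k=v_k\mathbf z_k$, where $\mathbf z_k$ is a unit row vector. Let $\mathbf I_k$ be the $k$th row of $\mathbf Y\mathbf U$, so that $s_k(\mathbf W)=\mathbf U_k\mathbf I_k^*$. We show that $\mathbf v\mathbf v^*$ minimizes each term of the objective separately.

For $k\in\mathcal Q$, the Cauchy–Schwarz inequality gives

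$$(\mathbf Y\mathbf W\mathbf Y^*)_{kk}=\|\mathbf I_k\|_2^2\ge\frac{p_k^2+q_k^2}{|v_k|^2}=|(\mathbf Y\mathbf v)_k|^2 .$$

Equality forces $\mathbf I_k=(\mathbf Y\mathbf v)_k\mathbf z_k$. After multiplication by $v_k$, this becomes

$$\sum_{j\sim k}w_{kj}(\mathbf z_k-\mathbf z_j)=0. \tag{12}$$

For $k\in\mathcal G$ with sole neighbor $j$, put $\zeta=\bar y_{kj}W_{kj}$ and $\zeta_0=\bar y_{kj}v_k\bar v_j$. The constraints imply $\mathrm{Re}\{\zeta\}=\mathrm{Re}\{\zeta_0\}$ and $|\zeta|\le|\zeta_0|$. By (6), $\mathrm{Im}\{\zeta\}\le\mathrm{Im}\{\zeta_0\}$. Hence $\mathrm{Im}\{s_k(\mathbf W)\}\ge q_k$. Equality forces $\zeta=\zeta_0$, which means $\mathbf z_k=\mathbf z_j$. This is again (12).

Thus $\mathbf v\mathbf v^*$ is optimal, and every optimal matrix satisfies (12) for all $k\ne o$. These are linear equations in the differences $\mathbf z_k-\mathbf z_o$. Their matrix is the Laplacian with weights $w_{kj}$, with row and column $o$ deleted. By the matrix-tree theorem, its determinant is $\tau(\mathbf v)\ne0$. All the $\mathbf z_k$ therefore coincide, and $\mathbf W=\mathbf v\mathbf v^*$.

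Finally, suppose that $\mathbf v$ satisfies the sector condition with $\mathcal F=\varnothing$. Let $\boldsymbol\xi$ be a null vector of the reduced Laplacian, extended by $\xi_o=0$. Then $\sum_{\mathcal L}w_{kj}|\xi_k-\xi_j|^2=0$. Multiplying by $c$ and taking real parts gives $\boldsymbol\xi=0$. Hence $\tau(\mathbf v)\neq0$. This applies to $\mathbf v=\mathbf 1_n$, so $\tau$ is a nonzero polynomial and its zero set has measure zero. □

*Proof of Theorem 4:* Let $\boldsymbol\Delta=\mathbf W-\mathbf v\mathbf v^*$, and abbreviate

$$A=\sum_kd_k|\Delta_{kk}|,\qquad B=\sum_k|s_k(\boldsymbol\Delta)|,\qquad F=\sum_{\{k,j\}\in\mathcal F}\big(|s_{kj}(\boldsymbol\Delta)|+|s_{jk}(\boldsymbol\Delta)|\big).$$

Then $A+B+F=d\sum_r\pi_r|f_r(\boldsymbol\Delta)|$. By the definition of $e_{kj}$ and the bounds on the magnitudes,

$$e_{kj}=s_{kj}(\boldsymbol\Delta)-\Delta_{kk}\,\bar y_{kj}\Big(1-\frac{\bar v_j}{\bar v_k}\Big),\qquad\Big|1-\frac{\bar v_j}{\bar v_k}\Big|\le3 .$$

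Inequality (4) therefore gives

$$\kappa\sum_{\mathcal L}|w_{kj}|D_{kj}\le9A+B+2F. \tag{13}$$

Next, $|Z_{kj}|^2\le Z_{kk}Z_{jj}$ implies

$$|Z_{kj}-1|^2\le D_{kj}+(Z_{kk}-1)(Z_{jj}-1).$$

Multiply by $|y_{kj}||v_k|^2|v_j|^2$ and use $|v_k||v_j|\le1$ to obtain

$$|y_{kj}||\Delta_{kj}|^2\le|w_{kj}|D_{kj}+\tfrac12|y_{kj}|\big(\Delta_{kk}^2+\Delta_{jj}^2\big).$$

Sum over both orientations of all lines. Since $|\Delta_{kk}|\le1$ and $\kappa\le1$, (13) yields

$$d\,E(\mathbf W,\mathbf v)\le2\sum_{\mathcal L}|w_{kj}|D_{kj}+2\sum_kd_k\Delta_{kk}^2\le\frac2\kappa(10A+B+2F).$$

This proves (8).

For (9), note that $|f_r|\le2$ on $\mathcal K_1$, so $|f_r(\boldsymbol\Delta)|\le4$. Any complex numbers $\omega$ and $a$ satisfy

$$|\omega-a|-|\omega|\ge|a|-2\min\{|\omega|,|a|\}.$$

Apply this with $\omega=\omega_r$ and $a=f_r(\boldsymbol\Delta)$, and sum with the weights $\pi_r$:

$$\gamma\ge\phi(\mathbf W)-\phi(\mathbf v\mathbf v^*)\ge\sum_r\pi_r|f_r(\boldsymbol\Delta)|-2\eta .$$

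Together with (8), this proves (9). For a minimizer one may take $\gamma=0$, because $\mathbf v\mathbf v^*$ is feasible. □

*Proof of Proposition 2:* The square root of $E$ is a norm of the difference of partial matrices. If two states $\mathbf u$ and $\mathbf v$ are both compatible with the same data, any estimate therefore has error at least $E(\mathbf u\mathbf u^*,\mathbf v)/4$ for one of them. In both constructions below, all admittances equal $-\mathrm i$ and the angle spreads are at most $\pi/3$. The margin is thus at least $1/2$.

For part (i), take a ring with $n\ge3$ buses. Let

$$\theta_k=\frac\pi6\cos\frac{2\pi k}n,\qquad v_k=e^{\mathrm i\theta_k},\qquad \lambda=2-2\cos\frac{2\pi}n .$$

The states $\mathbf v$ and $\bar{\mathbf v}$ have the same magnitudes and reactive injections, and opposite active injections. Moreover,

$$|p_k|=|\sin(\theta_k-\theta_{k-1})-\sin(\theta_{k+1}-\theta_k)|\le\lambda|\theta_k|\le\frac{\pi\lambda}6 .$$

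Report zero active injections and all other data correctly. Since $d_k=2$, these data are compatible with both states at noise level $\sigma=\pi\lambda/12$. For one of them, the error is at least

$$\frac1n\sum_k\sin^2(\theta_{k+1}-\theta_k)\ge\frac4{\pi^2n}\sum_k(\theta_{k+1}-\theta_k)^2=\frac\lambda{18}\ge\frac\sigma5 .$$

The level $\sigma$ tends to zero as $n$ grows.

For part (ii), take a path with $n\ge3$ buses. Compare $\mathbf 1_n$ with the state whose first entry is $e^{\mathrm i\pi/3}$ and whose other entries are one. Their data differ only in the injections at the first two buses, which have total weight $\varepsilon=3/d$. The value of $E$ between the two states is $2/d$. The error for one of them is thus at least $1/(2d)=\varepsilon/6$. □

*Proof of Corollary 3:* Let $t_k$ be the squared-magnitude reading at bus $k$, projected onto $[1/4,1]$. Minimize $\phi$ over

$$\mathcal C=\{\mathbf W:\ W_{kk}=t_k,\ |W_{kj}|\le\sqrt{t_kt_j}\}\subseteq\mathcal K_1 .$$

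Equip the line entries with the Euclidean norm $\|\mathbf W\|^2=(2/d)\sum_{\mathcal L}|y_{kj}||W_{kj}|^2$. The weights in this norm sum to one. Hence every point of $\mathcal C$ has norm at most one, and $\phi$ is 2-Lipschitz in the line entries by the Cauchy–Schwarz inequality.

Run projected subgradient descent in this norm from zero line entries, with step $1/(2\sqrt T)$. By the standard bound [12, Theorem 3.2], the average of the first $T$ iterates has objective value at most $\min_{\mathcal C}\phi+2/\sqrt T$. The projection acts separately on one disc per line. The subgradient entry of a line depends only on its admittance and the residuals at its ends, since the factor $1/d$ cancels against the one in the norm. This gives the claims on cost and communication.

It remains to bound $\min_{\mathcal C}\phi$. Put $u_k=\sqrt{t_k}\,v_k/|v_k|$ and $\epsilon_k=|t_k-|v_k|^2|$. Then $\mathbf u\mathbf u^*\in\mathcal C$ and $\sum_kd_k\epsilon_k\le d\eta$. Since $\sqrt{t_k}+|v_k|\ge1$, we have $|u_k-v_k|\le\epsilon_k$. It follows that

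$$|s_{kj}(\mathbf u\mathbf u^*-\mathbf v\mathbf v^*)|\le|y_{kj}|(2\epsilon_k+\epsilon_j).$$

The three types of measurement therefore change $\phi$ by at most $\eta$, $3\eta$ and $3\eta$. So $\phi(\mathbf u\mathbf u^*)\le\phi(\mathbf v\mathbf v^*)+7\eta$. Apply (9) with $\gamma=7\eta+2/\sqrt T$. □

*Proof of Proposition 3:* Let $\alpha_{kj}=\measuredangle W_{kj}-(\theta_k-\theta_j)$. If $|\Delta_{kj}|<|v_kv_j|$, then $|\alpha_{kj}|\le\arcsin(|\Delta_{kj}|/|v_kv_j|)$. In any case, $|\alpha_{kj}|\le3\pi/2$. Since $|v_kv_j|\ge1/4$, it follows that $|\alpha_{kj}|\le6\pi|\Delta_{kj}|$.

Orient the lines arbitrarily, and let $\hat{\boldsymbol\theta}$ minimize

$$\sum_{\mathcal L}|y_{kj}|\,(\hat\theta_k-\hat\theta_j-\measuredangle W_{kj})^2 .$$

Put $\hat\alpha_{kj}=(\hat\theta_k-\hat\theta_j)-(\theta_k-\theta_j)$. Least squares is an orthogonal projection onto a subspace that contains the true angle differences. Hence

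$$\sum_{\mathcal L}|y_{kj}|\hat\alpha_{kj}^2\le\sum_{\mathcal L}|y_{kj}|\alpha_{kj}^2\le36\pi^2\sum_{\mathcal L}|y_{kj}||\Delta_{kj}|^2 .$$

Set $\hat v_k=\sqrt{W_{kk}}\,e^{\mathrm i\hat\theta_k}$. The diagonal errors are unchanged. On every line,

$$|\hat v_k\overline{\hat v_j}-v_k\bar v_j|\le2|\Delta_{kk}|+2|\Delta_{jj}|+|\hat\alpha_{kj}| .$$

Squaring and summing with the weights $|y_{kj}|$ proves the claim. □

## VI. Conclusion

With complete bus measurements, the standard convex relaxations of state estimation are exact on every resistive-inductive network for all states without zero entries that satisfy $2\Theta+\Psi<\pi$, and this constant is sharp. For magnitudes within a factor of two, the same identity gives a bound for noise and bad data whose constant does not depend on the network and whose order is optimal. When PV buses have degree one, a fixed objective extends exact recovery to almost all states that meet a sign condition on the generator lines.

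The results concern single-phase reciprocal networks, and the noise bounds are worst-case averages over lines. We have not treated phase shifters, or exact recovery when reactive power is unknown at buses of higher degree. No numerical experiments are reported.
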